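# A SHORT PROOF OF THE THREE-POINT CONDITION FOR FREE KNOTS LINEAR SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Chebyshev approximation of a continuous function, or of discrete data, by linear splines with free knots. Sukhorukova proved that a spline is stationary if one of its intervals contains three regular alternance points. We derive this theorem from one averaging identity. For splines without smooth knots, the argument needs no formula for a quasidifferential and shows that the spline is a local minimiser. The same identity gives the inclusion between Sukhorukova's explicit sets, with or without smooth knots. We also give short proofs of the converse when all maximal deviation points are regular, and of an alternance criterion for the explicit inclusion in general.

**Key words:** *Chebyshev approximation, linear spline, free knots, alternance, stationarity*

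**Mathematics Subject Classification:** *41A15, 41A50, 49J35, 65D07*

## 1 Introduction

Chebyshev approximation by splines with fixed knots is a convex problem, and its solutions are characterised by alternance [3]. Convexity is lost when the knots may move. It is then natural to ask which alternance patterns correspond to stationary points.

For linear splines, Sukhorukova [6] divided the maximal deviation points into regular and irregular ones. Her main result [6, Theorem 4.4] is that three regular alternance points in one interval imply stationarity in the sense of Demyanov and Rubinov [2]. Her proof applies quasidifferential calculus to all maximal deviation points and reduces the regular case to a block linear system, which is analysed by Cramer's rule. Irregular points are then handled by a cancellation lemma for convex sets. Sukhorukova and Ugon later characterised stationarity for linear splines [7] and for arbitrary degree [8]. The proof in [8] uses confined quasidifferentials and a block triangular change of variables.

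Our proof looks only at the three given points. Regularity says that, at these points, the signed error of a nearby spline is at least the signed error of one of its lines. No line can reduce three alternating errors, so the spline is a local minimiser and is therefore stationary. This argument assumes that smooth knots have been erased. The identity behind it also verifies the explicit inclusion of [6] when smooth knots are kept. Neither part needs a linear system or a cancellation lemma.

The identity is the linear case of the classical argument of de la Vallée Poussin [9]. The local max/min description of a spline and the notion of regularity come from [6]. The closest direct arguments we know are those of Crouzeix, Sukhorukova and Ugon [1], who study fixed and free knots by counting sign changes, and of Pham, Peiris and Sukhorukova [4, Theorem 4.1]. The latter obtain global optimality for a spline with two distinct pieces and three alternance points in each interval. Sufficient alternance conditions for free knots go back to Schumaker [5]. Our contribution is the shorter proofs.

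Section 2 contains the definitions, and Section 3 states the problem and the stationarity condition. The main theorem is proved in Section 4.1. Sections 4.2 and 4.3 contain complementary results that this proof does not use. Section 5 concludes.

## 2 Preliminaries

### 2.1 Definitions

Let $f$ be continuous on a nonempty compact set $D\subset[a,b]$. This covers continuous approximation ($D=[a,b]$) and discrete data ($D$ finite). Fix knots
$$a=\theta_0<\theta_1<\dots<\theta_n=b,$$
and put $T_k=[\theta_{k-1},\theta_k]$.

**Definition 2.1.** A *linear spline* is a continuous function $s$ on $[a,b]$ that agrees on each $T_k$ with an affine function $\ell_k$. An internal knot is a *max-knot* if the slope increases there, a *min-knot* if it decreases, and a *smooth knot* if it does not change.

We fix such a spline and put $M=\max_D|s-f|$. If $M=0$, the spline is globally optimal. We assume $M>0$ throughout.

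**Definition 2.2.** The set of *maximal deviation points* is
$$E=\{t\in D:\ |s(t)-f(t)|=M\}.$$
For $t\in E$, let $\sigma(t)$ be the sign of $s(t)-f(t)$. Points $t_1<\dots<t_r$ of $E$ are *alternance points* if $\sigma(t_{i+1})=-\sigma(t_i)$ for all $i<r$.

### 2.2 Regular and Irregular Points

**Definition 2.3** ([6])**.** A point $t\in E$ is *irregular* if it is a min-knot with $\sigma(t)=1$ or a max-knot with $\sigma(t)=-1$. All other points of $E$ are *regular*. The finite set of irregular points is denoted by $N$.

## 3 Free Knots Linear Spline Approximation: Stationarity

### 3.1 Formulation

The variables are the coefficients of the $n$ lines. We write a perturbation as a tuple $h=(h_1,\dots,h_n)$ of affine functions, identified with a vector in $\mathbb R^{2n}$.

Suppose that $s$ has no smooth knots. For small $h$, consecutive lines $\ell_k+h_k$ cross near the original knots and define a spline $s_h$. Each $\tau\in[a,b]$ has a neighbourhood on which, for all sufficiently small $h$,
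$$
s_h=\begin{cases}
\max\{\ell_k+h_k,\ \ell_{k+1}+h_{k+1}\}, & \text{if }\tau=\theta_k\text{ is a max-knot},\\
\min\{\ell_k+h_k,\ \ell_{k+1}+h_{k+1}\}, & \text{if }\tau=\theta_k\text{ is a min-knot},\\
\ell_k+h_k, & \text{if }\tau\in T_k\text{ is not an internal knot}.
\end{cases}\tag{3.1}
$$
The function to be minimised is
$$\Psi(h)=\max_{t\in D}|s_h(t)-f(t)|,\qquad \Psi(0)=M.$$

In [6] the spline is written as a max–min of its lines, and the lines active at a point are taken to be those of the intervals containing it. Such an expression satisfies (3.1) by continuity. Thus $\Psi$ is the objective function of [6] near the given coefficients.

### 3.2 The Stationarity Condition

A *quasidifferential* of $\Psi$ at $0$ is a pair $(U,V)$ of nonempty compact convex sets such that the directional derivative is
$$\Psi'(0;h)=\max_{u\in U}\langle u,h\rangle+\min_{v\in V}\langle v,h\rangle\quad\text{for all }h.\tag{3.2}$$
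The *stationarity condition* is
$$-V\subset U.\tag{3.3}$$
Inclusion of compact convex sets is equivalent to the inequality between their support functions. For any two such sets, (3.3) is therefore equivalent to
$$\max_{u\in U}\langle u,h\rangle+\min_{v\in V}\langle v,h\rangle\ge0\quad\text{for all }h.\tag{3.4}$$
This gives the standard fact [2] that every quasidifferential at a local minimiser satisfies (3.3).

In [6], condition (3.3) is applied to an explicit pair of sets, defined also when there are smooth knots. Let $g_k(t)\in\mathbb R^{2n}$ be the vector with $\langle g_k(t),h\rangle=h_k(t)$ for all $h$. It depends affinely on $t$. For $t\in E$ put
$$G(t)=\operatorname{co}\{\sigma(t)g_k(t):\ k\text{ such that }t\in T_k\}.$$
The pair is
$$
\begin{aligned}
V_*&=\sum_{t\in N}G(t),\\
U_*&=\overline{\operatorname{co}}\Bigg(\bigcup_{t\in E\setminus N}\big(G(t)-V_*\big)\ \cup\ \bigcup_{t\in N}\Big(-\sum_{\tau\in N\setminus\{t\}}G(\tau)\Big)\Bigg).
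\end{aligned}\tag{3.5}
$$
Sums and differences are taken elementwise, and an empty sum is $\{0\}$. These are formulas (3.6) and (3.7) of [6], with the sign of the deviation applied once to each gradient. The closure matters only for infinite $E$ and is not used in the main theorem.

We use (3.5) only as a definition. We prove (3.3) both for actual quasidifferentials and for $(U_*,V_*)$, because the two can differ.

**Example 3.1.** Let $D=[-1,1]$, $s(t)=-|t|$ and $f(t)=s(t)-1+t^2$. Then $E=N=\{0\}$. For $h_1=0$ and $h_2=-1$, the pair (3.5) gives $-1$ on the right of (3.2). However, $\Psi(\varepsilon h)=1-\varepsilon^2/4$ for small $\varepsilon>0$, so $\Psi'(0;h)=0$.

## 4 Stationarity Verification

### 4.1 Three Regular Alternance Points

The following theorem contains Theorems 4.2 and 4.4 of [6]. It assumes nothing about the other maximal deviation points.

**Theorem 4.1.** *Suppose that an interval $T_k$ contains three regular alternance points.*

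1. *If $s$ has no smooth knots, then $0$ is a local minimiser of $\Psi$. Consequently, every quasidifferential of $\Psi$ at $0$ satisfies (3.3).*
2. *With or without smooth knots, $-V_*\subset U_*$.*

*Proof.* Let the points be $t_1<t_2<t_3$, with signs $\sigma_i$. Write $t_2=(1-\lambda)t_1+\lambda t_3$, and take the positive weights $(\alpha_1,\alpha_2,\alpha_3)=\frac12(1-\lambda,\,1,\,\lambda)$, which sum to one. Since the signs alternate, every affine function $p$, scalar or vector valued, satisfies
$$\sum_{i=1}^3\alpha_i\sigma_i\,p(t_i)=0.\tag{4.1}$$

1. Let $h$ be small. By (3.1) and regularity, $\sigma_i s_h(t_i)$ is either $\sigma_i(\ell_k+h_k)(t_i)$ or the maximum of this number and another one. Hence
$$\Psi(h)\ \ge\ \sigma_i(s_h-f)(t_i)\ \ge\ M+\sigma_i h_k(t_i),\qquad i=1,2,3.$$
Averaging with the weights $\alpha_i$ gives $\Psi(h)\ge M$, by (4.1).

2. Let $v\in V_*$. Since the $t_i$ are regular, the three vectors $\sigma_i g_k(t_i)-v$ lie in the convex set $U_*$. By (4.1), their average with the weights $\alpha_i$ is $-v$. □

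The translation by $v$ in part 2 is the idea of the easy implication in [6, Lemma 4.3].

**Remark 4.2** (smooth knots)**.** In [6], the deviation is treated as differentiable in the coefficients at and around a smooth knot. Theorem 4.1 covers both ways of implementing this convention.

- If smooth knots are erased, the intervals only grow and regularity is unchanged. Part 1 then applies.
- If they are kept in the explicit formulas, part 2 applies. We count a smooth knot in both adjacent intervals. The proof is the same if it is counted in only one, both in $G(t)$ and in the hypothesis.

Some such convention is needed. Take $[a,b]=[-1,2]$, $\theta_1=3/2$, $D=\{-1,0,1\}$, $f(t)=1-2|t|$ and $s=\min\{0,0\}$. Then $T_1$ contains three regular alternance points. If the two coincident lines could vary independently inside the minimum, $\min\{\varepsilon(1+2t),\varepsilon(1-2t)\}$ would reduce the error from $1$ to $1-\varepsilon$.

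### 4.2 The Converse for Regular Maximal Deviation Points

In [6] the three-point condition serves as a necessary optimality condition when all maximal deviation points are regular. For completeness we prove this direction too, by the classical descent argument.

**Lemma 4.3.** *If $K\subset E$ contains no three alternance points, there is an affine function $p$ with $\sigma p\le-1$ on $K$.*

*Proof.* The sign $\sigma$ changes at most once along $K$. If it does not change, take a constant. Otherwise the points of one sign precede those of the other. The two groups are separated by a gap, because $\{t\in E:\sigma(t)=1\}$ and $\{t\in E:\sigma(t)=-1\}$ are disjoint compact sets. Take a suitable multiple of $t-c$, where $c$ is the midpoint of the gap. □

**Theorem 4.4.** *Suppose that all maximal deviation points are regular. Then $-V_*\subset U_*$ if and only if some $T_k$ contains three alternance points. If $s$ has no smooth knots, these conditions are also equivalent to $0$ being a local minimiser of $\Psi$, and to (3.3) for any given quasidifferential of $\Psi$ at $0$.*

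*Proof.* By Theorem 4.1, the three-point condition implies the others. Suppose that it fails. Lemma 4.3 gives $h$ with $\sigma h_k\le-1$ on $E\cap T_k$ for every $k$. Then $\langle u,h\rangle\le-1$ on $U_*$, while $V_*=\{0\}$. Thus $-V_*\not\subset U_*$.

Now assume that there are no smooth knots, and let $\tau\in E$. For $t$ near $\tau$ and small $\varepsilon>0$, formula (3.1) places $(s_{\varepsilon h}-s)(t)/\varepsilon$ between the least and the greatest of the values $h_k(t)$ with $\tau\in T_k$. So $\tau$ has an open neighbourhood in $D$ on which, for all small $\varepsilon>0$,
$$\sigma(\tau)(s-f)\ge M/2,\qquad \sigma(\tau)(s_{\varepsilon h}-s)\le-\varepsilon/2.$$
Since $s_{\varepsilon h}\to s$ uniformly, we get $|s_{\varepsilon h}-f|\le M-\varepsilon/2$ on this neighbourhood for small $\varepsilon$.

Finitely many such neighbourhoods cover $E$. On the compact remainder of $D$, the function $|s-f|$ is bounded by a constant smaller than $M$. Hence $\Psi(\varepsilon h)\le M-\varepsilon/2$ for all small $\varepsilon>0$. This excludes a local minimum and violates (3.4) for every quasidifferential. □

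### 4.3 Irregular Maximal Deviation Points

The same approach decides the explicit inclusion in general. For splines without smooth knots, the alternance criterion below is due to Sukhorukova and Ugon [7, 8]. The left-to-right construction in our proof is similar in spirit to the fixed-knot construction in [1, Section 4.3].

**Definition 4.5.** Let $p<q$. A *chain* on $[\theta_p,\theta_q]$ is a sequence of $2(q-p)+1$ alternance points in this interval that includes $\theta_p$ only if $\theta_p$ is regular. The chain is *closed* if it also includes $\theta_q$ only if $\theta_q$ is regular.

**Theorem 4.6.** *The inclusion $-V_*\subset U_*$ holds if and only if there is a closed chain. If it holds and $s$ has no smooth knots, then $0$ is a local minimiser of $\Psi$.*

*Proof.* For $t\in E$, consider the one or two numbers $\sigma(t)h_k(t)$ with $t\in T_k$. Let $d_t(h)$ be their maximum if $t$ is regular, and their minimum if $t$ is irregular.

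For the set indexed by $t$ in the definition of $U_*$, the maximum of $\langle\cdot,h\rangle$ equals $d_t(h)-\min_{v\in V_*}\langle v,h\rangle$. By (3.4), the inclusion is therefore equivalent to
$$\sup_{t\in E}d_t(h)\ge0\quad\text{for all }h.\tag{4.2}$$

*Sufficiency.* Let $(t_i)$ be a closed chain on $[\theta_p,\theta_q]$, and suppose that $d_{t_i}(h)<0$ for all $i$. Each irregular $t_i$ has both adjacent intervals inside $[\theta_p,\theta_q]$. So for every $i$ we can choose $k(i)\in\{p+1,\dots,q\}$ with
$$t_i\in T_{k(i)},\qquad \sigma(t_i)h_{k(i)}(t_i)<0.$$
The sequence $k(i)$ is nondecreasing and has $2(q-p)+1$ terms, so three consecutive terms are equal. This contradicts (4.1).

Thus $\max_i d_{t_i}(h)\ge0$ for every $h$, which gives (4.2). If there are no smooth knots, (3.1) also gives $\Psi(h)\ge M+\max_i d_{t_i}(h)\ge M$ for small $h$.

*Necessity.* Suppose that there is no closed chain. Call an irregular knot $\theta_k$ *blocked* if it is the last point of a chain on some $[\theta_p,\theta_k]$. Let $K_k$ consist of

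- the regular points of $E\cap T_k$;
- the knot $\theta_{k-1}$, if it is blocked;
- the knot $\theta_k$, if it is irregular and not blocked.

Suppose that $K_k$ contains alternance points $x<y<z$. If $x$ is regular, they form a chain on $T_k$. Otherwise $x=\theta_{k-1}$ is blocked, and we append $y,z$ to a chain that makes it blocked. In either case we obtain a chain on some $[\theta_p,\theta_k]$ ending at $z$. It is not closed, so $z=\theta_k$ is irregular and hence blocked. This contradicts $z\in K_k$.

Lemma 4.3 now gives $h$ with $\sigma h_k\le-1$ on each $K_k$. A regular point belongs to $K_k$ whenever it belongs to $T_k$, and an irregular knot $\theta_k$ belongs to $K_k$ or $K_{k+1}$. Hence $d_t(h)\le-1$ for all $t\in E$, and (4.2) fails. □

## 5 Conclusions and Further Research Directions

The three-point theorem of [6] follows from the identity (4.1). Applied to the perturbation of one line, the identity gives local minimality once smooth knots are erased. Applied to the gradient of that line, it gives the explicit stationarity inclusion for every linear spline with three regular alternance points in one interval.

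Two natural continuations are

- a similarly direct proof of the criterion of [8] for higher degrees;
- a treatment of perturbations that turn smooth knots into corners, for which Remark 4.2 shows that three alternance points do not suffice.
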